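# Factoring Tensor Networks with an Excluded Minor at Almost No Cost in Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Factor-Tree method of Dudek, Dueñas-Osorio and Vardi replaces each structured tensor of a network by a tree of small tensors. From a tree decomposition of width $w$ it obtains intermediate tensors of rank about $4w/3$, and a single contraction can involve about $2w$ indices. We ask which networks force these losses.

We show that a loss by a constant factor requires large clique minors. Fix $h$ and $\varepsilon>0$, and consider networks of tree-factorable tensors with no free indices and no $K_h$ minor. A polynomial-time algorithm turns a tree decomposition of width $w$ into a factoring for which both quantities are at most $(1+\varepsilon)w+O(1)$. Without an excluded minor both losses are unavoidable: for $w\ge4$, the worst-case max rank of the best factoring into trees is exactly $\lceil(4w+2)/3\rceil$. We prove a similar separation for the treewidth of line graphs.

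**Keywords:** Tensor Network Contraction, Weighted Model Counting, Branch Decomposition, Graph Minors

## 1. Introduction

Weighted model counting can be solved by contracting a tensor network two tensors at a time. The memory required is exponential in the *max rank*, the largest number of indices of an intermediate tensor. The time required is exponential in the *max span*, the largest number of indices involved in one contraction.

A variable with many occurrences gives a tensor of high rank, which makes every contraction order expensive. The **Factor-Tree** method (**FT**) of Dudek, Dueñas-Osorio and Vardi [1] therefore first replaces each tensor by a tree of tensors of rank at most 3. Given a tree decomposition of width $w$, it guarantees max rank $\lceil4(w+1)/3\rceil$. Dudek and Vardi [2] later obtained $\lceil4b/3\rceil$ from a branch decomposition of width $b$. The max span can be twice the width.

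These factors appear in the exponent of the cost, and they have a single source. A tensor whose indices lie on all three sides of a node of the decomposition must branch at that node, and many tensors may branch at the same node. In this work we ask when this can be avoided.

Our main contribution is the **Thin-Join** method (**TJ**). It rebuilds a given decomposition of a $K_h$-minor-free network so that factoring costs only a lower-order term, in max rank and max span simultaneously. On such networks the best max rank is thus $(1+o(1))$ times the branchwidth, and the best max span is $(1+o(1))$ times the treewidth. For planar networks this was available from geometric decompositions [7, 8, 9]. The extensions to surfaces and excluded minors that we know of [10, 11] lose a constant factor in the width, which is the loss at issue here.

We also prove that the excluded minor is needed, and we obtain analogous results for contraction without factoring, as in the **Line-Graph** method (**LG**) [1, 3]. Table 1 gives the leading terms. The upper bounds in its middle column follow from [1, 5]. The matching lower bounds and the right column are proved here.

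| | All graphs | $K_h$-minor-free, $h$ fixed |
|---|---|---|
| Max rank after factoring | $\frac43w$ | $w$ |
| Max span after factoring | $2w$ | $w$ |
| Max span without factoring | $\frac23\Delta w$ | at most $\frac12\Delta w$ |

*Table 1: Worst-case leading terms at treewidth $w\to\infty$, for $h\ge 5$. The last row concerns simple graphs of maximum degree $\Delta\gg w$.*

Our lower bounds concern methods that replace tensors one at a time. They are not lower bounds on the complexity of counting. The constants in **TJ** are large, the degree of its polynomial running time depends on $h$, and we have not implemented it.

Section 2 fixes graph notation, and Section 3 relates factorings to branch decompositions. Section 4 determines the worst case of **FT**. Section 5 presents **TJ**, Section 6 treats **LG**, and Section 7 concludes.

## 2. Preliminaries: Graph Notations

Graphs may have parallel edges but no loops. We call the vertices and edges of a tree *nodes* and *arcs*. A tree is *binary* if all degrees are 1 or 3. We use the standard definitions of minors and tree decompositions.

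Let $G$ have edge set $E$. For $F\subseteq E$, let $V(F)$ be the set of ends of edges in $F$. The *boundary* of $F$ is $\partial F=V(F)\cap V(E\setminus F)$, and its *order* is $\lambda(F)=|\partial F|$. The functions $|V(\cdot)|$ and $\lambda$ are submodular.

A *tripartition* splits $E$ into three possibly empty parts. A vertex is *double* if it meets exactly two parts and *triple* if it meets all three. Define
$$\mathrm{load}=\#\text{double}+\#\text{triple},\qquad \mathrm{cost}=\#\text{double}+2\cdot\#\text{triple}.$$

**Definition 1 (Partial Decomposition).** A *partial decomposition* of $G$ is a binary tree together with a map from $E$ to its leaves. The edges mapped to a leaf form its *leaf set*. Each arc displays a bipartition of $E$, and each internal node displays a tripartition. The *width* is the largest order of a set displayed by an arc. The *load* and *cost* are the largest load and cost at an internal node. If every leaf set has one edge, we have a *branch decomposition*.

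Empty leaves can be removed without increasing these parameters. A branch decomposition with an internal node, width $b$ and load $\ell$ satisfies $b\le\ell\le3b/2$. The minimum width is the *branchwidth*. If the treewidth $w$ is at least 2, the minimum load is $w+1$, and a tree decomposition of width $w$ yields a branch decomposition of load at most $w+1$ [12].

A *carving decomposition* is a binary tree whose leaves are the vertices of $G$. Its *width* is the largest number of edges crossing a bipartition displayed by an arc. The *span* of an internal node is the number of edges joining different parts of the partition it displays. This is half the sum of the three incident cuts. The span of the decomposition is the largest span of a node, also known as vertex congestion [5, 6].

Fix $h\ge4$. We use four known facts.

**(F1) Sparsity.** There is an integer $\kappa$ such that simple $K_h$-minor-free graphs on $n$ vertices have at most $\kappa n$ edges [15]. Consequently, if a $K_h$-minor-free bipartite graph has sides $Y$ and $Z$, then the vertices of $Z$ have at most $\kappa'|Y|$ distinct nonempty neighborhoods, where $\kappa'=\kappa+4^\kappa$. (Repeatedly use a vertex of $Z$ to create a new edge in $Y$. This happens at most $\kappa|Y|$ times, and the remaining neighborhoods are cliques of a $2\kappa$-degenerate graph.)

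**(F2) Separators.** For every $\eta>0$ there is $r$ such that, in any $K_h$-minor-free graph on $n$ vertices, one can find in polynomial time at most $\eta n$ vertices whose deletion leaves components of at most $r$ vertices. This follows by applying the separator theorem of [16] recursively.

**(F3) Rooted grids.** A *separation* of a graph $K$ is a pair $(A,B)$ of edge-disjoint subgraphs with union $K$. Its order is $|V(A)\cap V(B)|$. A *tangle* of order $\theta$ is a set of separations of order less than $\theta$ containing $(A,B)$ or $(B,A)$ for each such separation, where no three first members have union $K$ and no first member contains all vertices.

For every $s$ there is $\theta(s)$ with the following property [17]. Suppose that $\mathcal T$ is a tangle of order at least $\theta(s)$, that $|Y|=s$, and that no $(A,B)\in\mathcal T$ of order less than $s$ has $Y\subseteq V(A)$. Then $K$ has an $s\times s$ grid minor in which each branch set of the first column contains a vertex of $Y$.

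**(F4) Three pages.** Every graph has a subdivision whose vertices can be linearly ordered, and whose edges can be split into three *pages*, so that no two edges of one page cross in that order (see [18]).

## 3. From Branch Decompositions to Factorings

We consider tensor networks with no free indices, so every index belongs to exactly two tensors. This includes the networks that arise in model counting. To avoid trivialities we assume there are at least three indices and no tensors of rank 0. The *structure graph* has the tensors as vertices and the indices as edges. For a CNF formula it is the incidence graph [1].

Contraction trees correspond to carving decompositions of the structure graph. Max rank corresponds to width [1, Theorem 3], and max span corresponds to span [6]. If every index has at most $d$ values, a contraction of span $s$ takes $O(d^s)$ operations.

A *dimension tree* of a tensor is a tree whose leaves are its indices. Following [1], a tensor is *tree factorable* if, for every dimension tree, it is the contraction of a network of that shape, with each index carried by the corresponding leaf and no new index larger than the largest old one. Variable, OR, XOR and Exactly-One tensors are examples.

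**Definition 2 (Factoring).** A *factoring* of a network of tree-factorable tensors chooses a dimension tree for each tensor of rank at least 2 and replaces that tensor by a network of this shape.

The next lemma shows that cost is the right measure for factorings. Part (a) is the construction of [1, 2], except that branching tensors are shared according to the room available instead of equally.

**Lemma 1.** *Let $N$ be a network of tree-factorable tensors with structure graph $G$.*

*(a) Let $W\ge3$ be an integer. From a branch decomposition of $G$ of width at most $W$ and cost $c\le3W/2$, one can compute in polynomial time dimension trees and a contraction tree of max rank at most $W$ and max span at most $\max(c+1,3)$.*

*(b) If a factoring of $N$ has a contraction tree of max rank $W$ and max span $s$, then $G$ has a branch decomposition of width at most $W$ and cost at most $s$.*

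*Proof.* (a) Let $T$ be the decomposition. For each vertex $x$, take the subtree of $T$ spanned by the edges at $x$ and suppress its nodes of degree 2. Use this as the dimension tree of $x$. Its internal nodes are the nodes of $T$ at which $x$ is triple.

We build a carving decomposition on $T$. At each leaf, attach the two tensors that carry its index. They have rank at most 2, so the span there is at most 3.

Let an internal node display $(E_1,E_2,E_3)$ and have $t$ triple vertices. Then $\sum_i\lambda(E_i)+t$ is twice its cost, and so is at most $3W$. We can therefore write $t=t_1+t_2+t_3$ with $\lambda(E_i)+t_i\le W$. Hang $t_i$ of the node's rank-3 tensors along its $i$th arc, next to the node.

Beyond these tensors the cut has $\lambda(E_i)$ edges, and it grows by one with each tensor passed on the way to the node. All cuts thus have at most $W$ edges, and the span of the node equals its cost. Each hanging node has incident cuts $j$, $j+1$ and 3 with $j+1\le c$, so its span is at most $c+1$.

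(b) Let $H$ be the structure graph of the factoring. In the carving decomposition of $H$, place each edge of $G$ at the leaf of one of its two ends in $H$. No leaf receives two edges.

For a vertex $x$ of $G$, let $H_x$ consist of the tree replacing $x$ and those edges at $x$ that were placed at their other end. These subgraphs are connected and edge-disjoint, and $H_x$ contains the places of all edges at $x$. So if $x$ meets $j$ parts of a displayed partition, at least $j-1$ edges of $H_x$ join different parts. Summing over $x$ gives both bounds. $\square$

In particular, no factoring has max rank below the branchwidth or max span below the treewidth.

## 4. The Worst Case of the Factor-Tree Method

We first show that the losses of **FT** cannot be removed in general.

**Theorem 2.** *Let $w\ge4$. Every network of tree-factorable tensors of treewidth at most $w$ has a factoring with a contraction tree of max rank at most $\lceil(4w+2)/3\rceil$ and max span at most $2w+2$.*

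*Conversely, there is a monotone 2-CNF formula of size $O(w^3)$ and incidence treewidth at most $w$ for which every contraction tree of every factoring has max rank at least $\lceil(4w+2)/3\rceil$ and max span at least $2w-1$.*

We describe the hard graphs with a multiplicity $\mu$, which is needed in Section 6. Take a set $\Omega$ of at most $w+1$ *hubs*, and subsets $\Omega_1,\dots,\Omega_p\subseteq\Omega$ of size $w$, where $p\ge3$. For each $i$ add an *arm*: a grid with $6\mu w$ columns and $w$ rows indexed by $\Omega_i$. Join the first vertex of each row to its hub. Replace these edges and all row edges by $\mu$ parallel copies, and call the result $\Gamma$.

The treewidth of $\Gamma$ is at most $w$, since we can start from the bag $\Omega$ and sweep each arm one vertex at a time. The *spider* of a hub consists of the hub and all its rows. Distinct spiders are disjoint. When $\Gamma$ is a minor of $H$, we identify columns and spiders with the corresponding connected subgraphs of $H$.

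**Lemma 3.** *Suppose that $H=\Gamma$, or that $\mu=1$ and $\Gamma$ is a minor of $H$. Every carving decomposition of $H$ of width less than $\mu(2w-1)$ has arcs displaying pairwise disjoint sets $Y_1,\dots,Y_p$ such that $Y_i$ contains a whole column of arm $i$.*

*Proof.* Each displayed cut splits fewer than $2\mu w$ columns. Mark one vertex in each column of arm $i$. Some arc has at least a third of the marks on each side, so each side contains a whole column of this arm. Let $Y_i$ be the side whose column is farther from the hubs. The rows between the two columns contribute at least $\mu w$ edges to the cut.

The set $Y_i$ contains no whole column of another arm $j$. Otherwise at least $w-1$ spiders would lead from the nearer column of arm $i$, through the hubs, to that column. They would contribute $\mu(w-1)$ further edges, exceeding the width.

Hence neither of $Y_i$ and $Y_j$ contains the other. A third arm has a column split by neither cut, and this column lies outside $Y_i\cup Y_j$. Two sets displayed by arcs of a tree are nested, disjoint, or cover all leaves. So $Y_i$ and $Y_j$ are disjoint. $\square$

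*Proof of Theorem 2.* For the upper bound, take a tree decomposition, of arbitrary degree, in which no bag contains an adjacent bag. Adjacent bags then share at most $w$ vertices. Attach each edge of $G$ as a leaf to a bag containing its ends, expand each node of high degree into a caterpillar, and remove empty leaves and nodes of degree 2.

Every internal node now has load at most $w+1$. One of its parts is a single edge or lies beyond a single original arc, so it has at most $w$ triple vertices. The cost is at most $2w+1$, and Lemma 1(a) applies with $W=\lceil(4w+2)/3\rceil$.

For the lower bound, let $\mu=1$ and $|\Omega|=p=w+1$, and let the $\Omega_i$ be all subsets of size $w$. Take one clause $x\lor y$ for each edge $xy$ of $\Gamma$. The incidence graph is a subdivision of $\Gamma$, and the structure graph $H$ of any factoring has $\Gamma$ as a minor.

If a carving decomposition of $H$ has width at least $2w-1$, both bounds hold. Otherwise apply Lemma 3. Since $p\ge5$, some internal node has three parts containing at least one, two and two of the sets $Y_i$. All $w+1$ spiders meet the last two parts, and at least $w$ also meet the first. The span of this node is at least $2w+1$, so its three cuts sum to at least $4w+2$. $\square$

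The lower bound uses only that $\Gamma$ is a minor of $H$. It therefore holds when tensors are replaced by arbitrary connected networks. The pattern of the sets $\Omega_i$ also appears in the example by which Markov and Shi [4] showed that splitting vertices can raise treewidth by one.

## 5. The Thin-Join Method for Networks with an Excluded Minor

The graph $\Gamma$ has three or more grids glued along common vertices. Such a configuration contains a large clique minor. In this section we show that, in its absence, almost all triple vertices can be dispersed.

**Theorem 4.** *For every $h\ge4$ and $\varepsilon>0$ there are a constant $C$ and a polynomial-time algorithm with the following property. Given a branch decomposition of a $K_h$-minor-free graph of width $b$ and load $\ell$, it returns a branch decomposition of width at most $(1+\varepsilon)b+C$ and cost at most $(1+\varepsilon)\ell+C$.*

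Since $\ell\le3b/2$, we may apply Lemma 1(a) to the output. This is the **Thin-Join** method.

**Corollary 5.** *Fix $h$ and $\varepsilon>0$. Let $N$ be a network of tree-factorable tensors with no free indices and a $K_h$-minor-free structure graph. Given a branch decomposition of width $b$ and load $\ell$, **TJ** computes in polynomial time dimension trees and a contraction tree of max rank at most $(1+\varepsilon)b+O(1)$ and max span at most $(1+\varepsilon)\ell+O(1)$. Given a tree decomposition of width $w$, both are at most $(1+\varepsilon)w+O(1)$.*

By Lemma 1(b), the optimal max rank of every such network is $(1+o(1))$ times its branchwidth, and the optimal max span is $(1+o(1))$ times its treewidth.

To prove Theorem 4 we first identify a forbidden configuration. We then repair a single node of the decomposition, and finally combine the repairs so that their errors do not add up.

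### 5.1. Three Solid Components

Let $\Omega\subseteq V(G)$. A component $K$ of $G-\Omega$ is *$(z,q)$-solid* if the following holds for every $Z\subseteq V(K)$ with $|Z|\le z$: there is a set $D$, either empty or the vertex set of a component of $K-Z$, such that $V(K)\setminus D$ has at most $q$ neighbors in $\Omega$.

**Lemma 6.** *There is $z=z(h)$ such that the following holds for every $q$. Let $G$ be $K_h$-minor-free, and let $K^1,K^2,K^3$ be distinct $(z,q)$-solid components of $G-\Omega$. Then there are at most $3q$ disjoint connected subgraphs that avoid these components and are adjacent to all three.*

*Proof.* We first find $k$ and three non-crossing matchings on $\{1,\dots,k\}$ whose union has a $K_h$ minor. Apply (F4) to $K_h$. Replace each vertex by a path of consecutive points, with three points for each incident edge. Attach each edge to the middle one of its points, ordering the edges so that edges of one page still do not cross. At a middle point, put the two path edges on the two unused pages. Put each remaining path edge on a page different from those of its two neighbors. Path edges cross nothing, so each page is a non-crossing matching.

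Let $s=k^4$ and $z=\max(s,\theta(s))$. Suppose there are more than $3q$ subgraphs as in the statement, and call them *centers*. Each $K^j$ then has more than $3q$ neighbors in $\Omega$.

Let $\mathcal T_j$ consist of the separations $(A,B)$ of $K^j$ of order at most $z$ for which $V(A)$ has at most $q$ neighbors in $\Omega$. By solidity, every separation of order at most $z$ has an orientation in $\mathcal T_j$. No three such sets $V(A)$ cover $V(K^j)$. So $\mathcal T_j$ is a tangle of order $z+1$.

Call $Y\subseteq V(K^j)$ *free* if no $(A,B)\in\mathcal T_j$ of order less than $|Y|$ has $Y\subseteq V(A)$. We greedily choose $s$ centers, and for each of them a neighbor in each $K^j$, so that the chosen neighbors in $K^j$ are distinct and form a free set $Y_j$.

Suppose $i<s$ centers have been chosen. Consider the separations $(A,B)\in\mathcal T_j$ of order at most $i$ with $Y_j\subseteq V(A)$. At least one exists, with $V(A)=Y_j$. If $(A,B)$ and $(A',B')$ are two of them, then $(A\cap A',B\cup B')$ has order at least $i$, since $Y_j$ is free. By submodularity $(A\cup A',B\cap B')$ has order at most $i$, and by the tangle axioms it lies in $\mathcal T_j$. Hence there is a largest first member $A_j$.

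At most $q$ centers are adjacent to $A_j$, so some center is adjacent to none of $A_1,A_2,A_3$. It has not been chosen before. Adding any of its neighbors in $K^j$ to $Y_j$ gives a larger free set.

By (F3), each $K^j$ has an $s\times s$ grid minor with $Y_j$ in its first column. This orders the chosen centers in three ways. By two applications of the Erdős–Szekeres theorem, the three orders agree up to reversal on some $k$ centers.

Any non-crossing matching of the first column of a grid can be routed by disjoint paths: join rows $a<a'$ through column $a'-a+1$. Route the $j$th matching in $K^j$ and contract the centers. This gives a $K_h$ minor, a contradiction. $\square$

### 5.2. Repairing One Node

Given $R\subseteq V(G)$ and a constant $C$, call $F\subseteq E$ *slight* if $\lambda(F)\le C$, $|F|\le|E|/2$, and $V(F)\setminus\partial F$ contains at most half of $R$. A subset of a slight set is slight if its order is at most $C$. The set $R$ will control the recursion in Section 5.3.

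**Lemma 7.** *For every $h\ge4$ and $0<\varepsilon\le1$ there is $C\ge2$ with the following property. Let $G$ be $K_h$-minor-free, let $R\subseteq V(G)$, and let $(E_1,E_2,E_3)$ be a tripartition of load $n$. One can compute in polynomial time a partial decomposition such that:*

1. *its width is at most $\max_i\lamb\!da(E_i)+5\varepsilon n+C$, and its cost is at most $n+5\varepsilon n+C$;*
2. *three* main *leaves have leaf sets contained in $E_1$, $E_2$ and $E_3$ respectively, and all other leaf sets are slight.*

*Proof.* Regard the three parts as colors. There are five steps: (1) make all components solid, (2) find a gap between light and heavy components, (3) form small clusters, (4) remove one color from almost every cluster, and (5) record these changes in a tree.

**Part 1: Making the components solid.** Take $z$ from Lemma 6 and let $q=\lceil8\kappa z^3/\varepsilon\rceil$. Let $\Omega_0$ be the set of double and triple vertices, and start with $\Omega=\Omega_0$. While some component $K$ of $G-\Omega$ is not $(z,q)$-solid, *break* it by adding a violating set $Z$ to $\Omega$. Such a set is nonempty and can be found by exhaustive search.

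We claim that at most $\varepsilon n$ vertices are added. Suppose $p$ components are broken. They form a forest under inclusion, and at least $p/2$ of them have at most one child. For such a component $K$, let $D$ be the vertex set of its child, or $D=\emptyset$ if it has none.

When $K$ was broken, $K-D$ had more than $q$ neighbors in $\Omega$. Every component of $K-D$ contains a vertex of $Z$. So one of these components, the *witness* of $K$, had more than $q/z$ neighbors in $\Omega$.

The witnesses are disjoint, and each contains between 1 and $z$ vertices of the final $\Omega$. Contract them, and delete all other vertices outside $\Omega$. The resulting minor has at most $n+zp$ vertices, of which at least $p/2$ have at least $q/z^2$ neighbors. By (F1),
$$\frac{pq}{2z^2}\le2\kappa(n+zp).$$
The choice of $q$ gives $2zp/\varepsilon\le n+zp$, so $zp\le\varepsilon n$. In particular $|\Omega|\le2n$.

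**Part 2: Finding a gap.** A *piece* is either an edge inside $\Omega$, or a component of $G-\Omega$ together with its incident edges. Its *attachments* are its vertices in $\Omega$. The pieces partition $E$, and each has a single color.

For an integer $m\ge2\kappa$, let $r(m)$ be given by (F2) for $\eta=\varepsilon/(2m(1+\kappa'))$. Set
$$M(m)=m+\lceil12\kappa\kappa'q\,r(m)/\varepsilon\rceil.$$

Let $e$ be the total number of attachments, with multiplicity, of the components having more than $2\kappa$ attachments. Contracting these components gives $e\le\kappa(|\Omega|+e/(2\kappa))$ by (F1). Hence $e\le4\kappa n$.

Put $m_0=2\kappa$ and $m_{i+1}=M(m_i)$. Among the first $\lceil4\kappa/\varepsilon\rceil$ intervals $(m_i,m_{i+1}]$, there is one, say $(m,M]$, such that the pieces whose number of attachments lies in it have at most $\varepsilon n$ attachments in total. Call these pieces *medium*, those with fewer attachments *light*, and those with more *heavy*. There are at most $4\kappa n/M$ heavy pieces.

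Write $r=r(m)$. Let $C$ be the largest value of $m_i\,r(m_i)$ over the intervals considered. It depends only on $h$ and $\varepsilon$.

**Part 3: Forming clusters.** Choose one light piece for each nonempty attachment set that occurs among light pieces. Let $J$ be the bipartite incidence graph between these representatives and $\Omega$. It is a minor of a subdivision of $G$, so it is $K_h$-minor-free. By (F1) it has at most $2(1+\kappa')n$ vertices. By (F2), we can delete at most $\varepsilon n/m$ of them and leave components of at most $r$ vertices.

Let $X\subseteq\Omega$ consist of:

- the vertices of $\Omega\setminus\Omega_0$;
- the attachments of medium pieces;
- the deleted vertices of $\Omega$ and the attachments of deleted representatives.

Then $|X|\le3\varepsilon n$. Join two vertices of $\Omega\setminus X$ if they are attached to a common light piece, and call the resulting components *clusters*. A cluster and the representatives attached to it lie in one remaining component of $J$. So a cluster has at most $r$ vertices, and its light pieces have at most $rm\le C$ distinct attachments. No light piece is attached to two clusters.

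Call a cluster *bad* if at least three heavy pieces are attached to it, and choose three such pieces for each bad cluster. A cluster together with its light components of $G-\Omega$ induces a connected subgraph. These subgraphs are disjoint and avoid the heavy components. By Lemma 6, each triple of heavy pieces is chosen at most $3q$ times.

Contract these subgraphs and the heavy components. By (F1), at most $\kappa'\cdot4\kappa n/M$ distinct triples are chosen. The bad clusters therefore contain at most
$$r\cdot3q\cdot\kappa'\cdot4\kappa n/M\le\varepsilon n$$
vertices.

**Part 4: Recoloring.** Let $Q$ be a cluster that is not bad. Some color $k$ appears on no heavy piece attached to $Q$. Let $F_Q$ be the union of the light pieces of color $k$ attached to $Q$. It contains every edge of color $k$ at a vertex of $Q$. Name the other colors $i$ and $j$ so that
$$|Q\cap\partial E_i|\le|Q\cap\partial E_j|.$$
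The *move* for $Q$ recolors $F_Q$ with color $j$.

After the move, $Q$ sees only the colors $i$ and $j$. Within $Q$, the boundary of color $i$ is unchanged, the boundary of color $j$ coincides with it, and the boundary of color $k$ is empty. So no color has more boundary vertices in $Q$ than before. The move does not affect other clusters, and vertices outside $\Omega$ still see a single color. Thus, after **any subset** of the moves, each color class $a$ has order at most
$$\lambda(E_a)+|X|\le\lambda(E_a)+3\varepsilon n.\tag{1}$$

The sets $F_Q$ are disjoint and have order at most $C$, so all but at most two are slight. Perform the moves for the slight ones. The resulting tripartition has load at most $|\Omega|\le n+\varepsilon n$. Its triple vertices lie in $X$, in bad clusters, or in the two omitted clusters. Its cost is therefore at most $n+5\varepsilon n+2r\le n+5\varepsilon n+C$.

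**Part 5: Building the tree.** Take a central node with three paths leaving it. The $a$th path ends in a main leaf holding the edges of $E_a$ that were not recolored. Along this path, hang one leaf for each set $F_Q$ that was recolored to $a$. The central node displays the tripartition from Part 4.

Each arc of the $a$th path displays the color class $a$ as it stands after some subset of the moves, so (1) bounds its order. A hanging node displays such a set $Y$, a set $F_Q$, and the remaining edges. Its cost is at most $\lambda(Y)+\lambda(F_Q)\le n+3\varepsilon n+C$. $\square$

### 5.3. Combining the Repairs

Repairs at different nodes may move the same edge in different directions. We reconcile them by a standard exchange argument for submodular partition functions [12, 14], which we verify for the cost.

**Lemma 8.** *Let $F$ be a leaf set of a partial decomposition. Let $A\supseteq F$ satisfy $\lambda(A)\le\lambda(A')$ whenever $F\subseteq A'\subseteq A$. Moving all edges of $A$ to that leaf increases neither the order of any arc nor the cost of any node.*

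*Proof.* Let $Y$ be the side of an arc away from the leaf. It becomes $Y\setminus A$. By symmetry and submodularity,
$$\lambda(Y\setminus A)+\lambda(A\setminus Y)\le\lambda(Y)+\lambda(A).$$
Since $F\subseteq A\setminus Y\subseteq A$, it follows that $\lambda(Y\setminus A)\le\lambda(Y)$.

Let a node display $P=(E_1,E_2,E_3)$, with the leaf on the side of $E_1$. Write $B=E\setminus A$ and $\nu(S)=|V(S)|$. Then $\mathrm{cost}(P)=\sum_i\nu(E_i)-\nu(E)$, and $P$ becomes $P'=(E_1\cup A,\,E_2\cap B,\,E_3\cap B)$. Submodularity gives
$$\begin{aligned}
\nu(E_1\cup A)+\nu(E_1\cap A)&\le\nu(E_1)+\nu(A),\\
\nu(E_2\cap B)+\nu(E_2\cup B)&\le\nu(E_2)+\nu(B),\\
\nu(E_3\cap B)+\nu(E_2\cup E_3\cup B)&\le\nu(E_3)+\nu(E_2\cup B).
\end{aligned}$$
Adding these yields $\mathrm{cost}(P')+\lambda(E_1\cap A)\le\mathrm{cost}(P)+\lambda(A)$. Since $F\subseteq E_1\cap A\subseteq A$, the cost does not increase. $\square$

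*Proof of Theorem 4.* Let $T$ be the given decomposition. We may assume that $|E|\ge3$ and $\varepsilon\le1$. Take $C$ from Lemma 7 and set $\delta=5\varepsilon\ell+C$. Call a partial decomposition *cheap* if it has width at most $b+\delta$ and cost at most $\ell+\delta$.

**Part 1: Gluing along $T$.** For any $R$, we construct a cheap partial decomposition in which every leaf set is slight or has at most one edge.

Apply Lemma 7 at each internal node $u$ of $T$, obtaining a cheap partial decomposition $\sigma_u$. We grow a connected set $U$ of internal nodes and maintain a cheap partial decomposition $\sigma$. It has one main leaf for each arc of $T$ leaving $U$, whose leaf set lies on the far side of that arc. All its other leaf sets are slight. Initially $U=\{u\}$ and $\sigma=\sigma_u$ for some $u$.

To add a neighboring node $u$, consider the arc between $U$ and $u$. Let $F$ and $F'$ be its main leaf sets in $\sigma$ and $\sigma_u$. They lie on opposite sides of the arc and so are disjoint. By submodular minimization, find a set $A$ of minimum order subject to $F\subseteq A\subseteq E\setminus F'$.

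Apply Lemma 8 to $\sigma$ with $A$, and to $\sigma_u$ with $E\setminus A$. The two leaves now hold complementary sets. Delete them and join their neighbors by an arc. This gluing changes no displayed partition, so the result is cheap. All other leaf sets have only shrunk, and their orders have not increased. The invariant is thus preserved. When $U$ contains all internal nodes, each main leaf holds at most one edge.

**Part 2: Expanding the slight leaves.** We use the boundary-halving recursion of Robertson and Seymour [13]. For every $F\subseteq E$ with $\lambda(F)\le2C$, we construct a partial decomposition of $G$ of width at most $b+\delta+2C$ and cost at most $\ell+\delta+2C$, in which one leaf set is $E\setminus F$ and all others have at most one edge.

This is immediate if $|F|\le2$. Otherwise let $G_F$ be the subgraph formed by $F$, and let $R=\partial F$. Restricting $T$ to $G_F$ increases neither width nor load. Apply Part 1 to $G_F$ and $R$, then subdivide any arc and attach a leaf holding $E\setminus F$.

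Only vertices of $R$ are affected by the new leaf, so each order and cost grows by at most $2C$. The new node has cost at most $b+\delta+2C$. Each slight leaf set $F'$ has $|F'|\le|F|/2$, and its order in $G$ is at most $C+|R|/2\le2C$. We can therefore treat $F'$ recursively and glue the result at its leaf.

The recursion has logarithmic depth, and the sets at each depth are disjoint, so it takes polynomial time. Taking $F=E$ gives a branch decomposition of width at most $b+5\varepsilon\ell+3C$ and cost at most $\ell+5\varepsilon\ell+3C$. Since $\ell\le3b/2$, rescaling $\varepsilon$ and $C$ completes the proof. $\square$

Suppose every index has at most $d$ values and the factors of each tensor can be computed efficiently. Given a tree decomposition of width $w$ of a $K_h$-minor-free network, Corollary 5 contracts it in $d^{(1+\varepsilon)w}$ operations times a polynomial. The corresponding bound for **FT** is $d^{2w}$.

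For CNF formulas, Slivovsky and Szeider [19] achieve $2^w$ on all incidence graphs using Möbius inversion. By contrast, **TJ** changes only the decomposition. It applies to all tree-factorable tensors and introduces no subtraction.

## 6. The Line-Graph Method

Without factoring, the smallest max span of a network is $\mathrm{tw}(\mathrm{Line}(G))+1$ [5, Theorem 2.4]. For simple graphs of treewidth $w$ and maximum degree $\Delta$, Harvey and Wood [5] proved an upper bound of $\frac23\Delta w+O(w^2+\Delta)$. Their examples, the complete bipartite graphs, have leading constant $\frac12$. We show that $\frac23$ is optimal in general and that $\frac12$ suffices under an excluded minor.

**Theorem 9.** *(a) For every $w\ge2$ and every $\Delta\ge6$ divisible by 3, there is a simple graph $G$ of treewidth at most $w$ and maximum degree $\Delta$ with $\mathrm{tw}(\mathrm{Line}(G))+1\ge(2w-1)\Delta/3$.*

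*(b) For every $h$ and $\varepsilon>0$ there is $C$ such that every simple $K_h$-minor-free graph $G$ of treewidth $w$ and maximum degree $\Delta$ satisfies $\mathrm{tw}(\mathrm{Line}(G))\le(\frac12+\varepsilon)\Delta w+C\Delta$.*

*Proof.* (a) Build $\Gamma$ with $\mu=\Delta/3$, $w$ hubs, and three arms, each attached to all hubs. Its maximum degree is $\Delta$. If a carving decomposition has width less than $\mu(2w-1)$, then Lemma 3 gives a node whose three parts contain $Y_1,Y_2,Y_3$. Every spider meets all three parts, so this node has span at least $2\mu w$. In either case the span is at least $\mu(2w-1)$.

Subdividing all edges makes the graph simple and preserves the bounds on degree and treewidth. It cannot lower the minimum span, since a carving decomposition of the subdivision restricts to one of $\Gamma$.

(b) By Theorem 4, there is a branch decomposition $T$ of cost $c\le(1+\varepsilon)w+O(1)$. As in [5], place each vertex $x$ at a median of the leaves holding its edges. We may choose this median to be one of those leaves or a node where $x$ is triple. Route each edge from its leaf to the places of its two ends.

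At an internal node, a double vertex accounts for at most $\Delta/2$ routes, a triple vertex for at most $\Delta$, and any other vertex for none. The total is at most $\Delta c/2$. At a leaf it is at most $2\Delta$.

Hang each vertex from an arc next to its place, and remove the old leaves. Every edge counted in the span of a node of this carving decomposition has a route through the corresponding node of $T$. The span is therefore at most $\max(\Delta c/2,\,2\Delta)$. $\square$

## 7. Conclusions and Future Work

We have determined the leading constants of factoring into trees for every minor-closed class of unbounded treewidth. If the class contains all graphs, the constants are $4/3$ for max rank and $2$ for max span. Otherwise both are 1, and **TJ** approaches them in polynomial time from a given decomposition.

Our proof gives an error term that is $o(w)$, but the search for a gap in Lemma 7 makes the relative error decay slowly. We do not know whether the error can be replaced by a constant depending only on $h$.

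The recoloring moves of Lemma 7 and the gluing of Section 5.3 are valid on every graph. The excluded minor is needed only to guarantee that they remove almost all triple vertices. Their use as a heuristic on model-counting benchmarks remains to be evaluated.
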